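# A Short Proof of Adversarial Containment in the Game of Consequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valizadeh and van Dijk model a cyber attack as a Markov chain in which a defender who holds $l$ attack samples blocks the next move with probability $f(l)$. Their main theorem bounds the probability that the attacker makes $k$ successful moves within a time budget $T$. We give a short proof of all three parts of this theorem. The attacker's progress is a sum of independent gains, one for each value of $l$, so one geometric series and Markov's inequality suffice. The resulting bounds are stronger: the two side conditions relating $T$ to $k$ disappear, and for $1-f(l)\le d/(l+2)^2$ the bound does not depend on $T$. The same computation settles which learning rates give a bound polynomial in $T$ and exponentially small in $k$. For nondecreasing $f$ and fixed positive success and sampling probabilities, they are exactly those with $\sum_{l<T}(1-f(l))=O(\log T)$.

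**Keywords:** Network security games · Markov models · Learning rate · Chernoff bounds

## 1 Introduction

An attacker who keeps probing a network also keeps supplying its defender with evidence. If the defender turns this evidence into better filters quickly enough, the attack stalls. Valizadeh and van Dijk [4] made this precise in their *game of consequences*. Their main result [4, Theorem 4] bounds the attacker's winning probability in terms of the defender's learning rate $f$. When $1-f(l)\le d/(l+2)^2$ for a small enough constant $d$, it gives a guarantee of the form $poly(T)\,negl(k)$, where $T$ is the time budget and $k$ is the attack objective. Their proof estimates a nested sum over all paths of a two-dimensional chain. We show that this sum never has to be manipulated.

**Our Approach.** We group the attacker's successes by the number of samples that the defender holds when they occur. The sizes of these groups are independent, and the generating function of each is a geometric series. We then apply Markov's inequality to the product of these generating functions.

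**Contributions & Results.** We work in the setting of the analysis in [4]. The attacker's success probability $p>0$ and the sampling probability $\gamma>0$ are constant, and $f$ is nondecreasing.

- We prove all three parts of [4, Theorem 4] without using any result of [4]. The complete argument is in Appendices A.1 and A.2.
- The argument strengthens each part. For example, if $\gamma<1$ and $1-f(l)\le d/(l+2)^2$, then for every budget the winning probability is at most $e^{3/(4(1-\gamma))}\,[\frac{1-\gamma}{\gamma}pd]^k$.
- As a by-product, a guarantee polynomial in $T$ and exponentially small in $k$ holds if and only if $\sum_{l<T}(1-f(l))=O(\log T)$. This is not needed for the main theorem.

**Paper Organization.** Section 2 discusses earlier work, and Section 3 recalls the model. Section 4 states the results, Section 5 applies them to a worm outbreak, and Section 6 concludes. The proofs are in Appendix A.

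## 2 Background and Related Work

Maleki *et al.* [3] used Markov models to relate an attacker's success probability to the time spent against a moving target defense. Valizadeh and van Dijk [4] introduced the game with a learning defender that we study here.

The only earlier proof of their theorem that we know is the original one [4, Appendix B.4]. It splits a sum over paths into two constrained sums and decouples them by multiplying and dividing by an auxiliary product. It then estimates each sum separately, applies a calculus lemma to the resulting product, and minimizes over a parameter. We take from that paper the chain without self-loops, the parameters $\alpha,\beta,\theta$, and the one-step estimates (7). Independence replaces the decoupling and the estimates of both sums, and we need neither the calculus lemma nor the minimization.

In a later paper [5], the same authors studied a deterministic differential-equation model with $1-f(l)=(A/(l+A))^a$. There the number of infections is bounded for $a>1$, and it grows at least logarithmically for $a=1$ and at least polynomially for $a<1$. This anticipates the critical exponent in our Theorem 3, but does not give tail bounds for the Markov chain.

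Applying Markov's inequality to a generating function is the classical method of Chernoff [1]. Janson [2] uses it for sums of independent geometric variables with unequal parameters, which closely resemble our sums. We claim no novelty for the method. Our contribution is the observation that the game reduces to such a sum.

## 3 Game Modeling

### 3.1 The Game of Consequences

A state $(i,l)$ records the attacker's progress $i$ and the number $l$ of samples held by the defender. We call $l$ the *level*. The game starts at $(0,0)$.

**[Attacker]** A move that is not blocked succeeds with probability $p>0$ and hits a honeypot with probability $h\ge 0$, where $p+h\le1$. A success increases $i$ by one and is called a *progressive* move.

**[Defender]** A move is blocked with probability $f(l)$ and, independently, sampled with probability $\gamma\in(0,1]$. The level increases by one if the move is sampled or hits a honeypot. As in [4], the learning rate $f:[0,\infty)\to[0,1]$ is nondecreasing.

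### 3.2 Markov Model of the Game

From $(i,l)$ the chain makes one of four transitions.

| Transition | Next state | Probability |
|---|---|---|
| self-loop | $(i,l)$ | $m_1(l)=(1-\gamma)\bigl(1-(p+h)(1-f(l))\bigr)$ |
| horizontal | $(i+1,l)$ | $m_2(l)=(1-\gamma)\,p\,(1-f(l))$ |
| diagonal | $(i+1,l+1)$ | $m_3(l)=\gamma\,p\,(1-f(l))$ |
| vertical | $(i,l+1)$ | $m_4(l)=1-m_1(l)-m_2(l)-m_3(l)$ |

We let the chain run forever. Since $1-m_1(l)\ge\gamma$, we have

$$\alpha(l):=\frac{m_2(l)+m_3(l)}{1-m_1(l)}\le\frac{p\,(1-f(l))}{\gamma}.\tag{1}$$

Deleting the self-loops from the trajectory gives the *loop-free chain*. Its horizontal, diagonal and vertical steps from level $l$ have probabilities

$$H_l=(1-\gamma)\alpha(l),\qquad D_l=\gamma\,\alpha(l),\qquad V_l=1-\alpha(l).$$

None of these depends on $i$.

## 4 Security Analysis

### 4.1 Adversarial Containment

Let $k,T\ge1$ be integers ($T$ is written $T_{bud}$ in [4]). The winning probability $w(k,T)$ is the probability that at least $k$ of the first $T$ moves are progressive. The desired guarantee $poly(T)\,negl(k)$ is that there are constants $C\ge1$, $s\ge0$ and $0<r<1$ with

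$$w(k,T)\le C\,T^s\,r^k\qquad\text{for all }k,T\ge1.\tag{2}$$

Thus, as in [4], "negligible" means exponentially small.

### 4.2 Formula for $\bar w(k,T)$

The main theorem of [4] is stated for the quantity

$$\bar w(k,T)=\sum_{L=0}^{T-1}\alpha(L)\sum_{b,g}\ \prod_{l=0}^{L-1}\bigl(b_{l+1}D_l+(1-b_{l+1})V_l\bigr)\prod_{l=0}^{L}H_l^{\,g_l-1}.\tag{3}$$

The inner sum is over $b_1,\dots,b_L\in\{0,1\}$ and integers $g_0,\dots,g_L\ge1$ with $\sum b_l+\sum(g_l-1)=k-1$. We use this definition only to recognize $\bar w$ as a tail probability.

**Lemma 1 (Independent Levels).** *Let $X_l$ be the number of progressive moves made from level $l$. Let $z\ge1$ satisfy $zH_l<1$ for $l=0,\dots,T-1$. Then*

$$w(k,T)\ \le\ \bar w(k,T)\ =\ \Pr\Bigl[\,\sum_{l=0}^{T-1}X_l\ge k\Bigr]\ \le\ z^{-k}\prod_{l=0}^{T-1}\frac{V_l+zD_l}{1-zH_l}.$$

The value $z=1$ is always allowed, so every upper bound on $\bar w$ below also holds for $w$.

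### 4.3 Analyzing the Learning Rate

Fix $d>0$ such that $1-f(l)\le d$ for all $l\ge0$, and put

$$\beta(l)=\sqrt{\frac{1-f(l)}{d}}\le1,\qquad c=\frac{\beta(0)}{1-\beta(0)}+\int_0^{T-1}\frac{\beta(l)}{1-\beta(l)}\,dl,\qquad \rho=\frac{1-\gamma}{\gamma}\,pd .$$

We read $1/0$ as $+\infty$. Nothing is lost by taking $p,d>0$: if $p=0$ or $d=0$, then no move is progressive and $\bar w=0$.

The theorem to be proved is the following.

**Theorem 1 (Upper Bound on $\bar w$; Valizadeh and van Dijk [4, Theorem 4]).**

*(a) For every positive $\theta\ge(1-\gamma)/\gamma$,*
$$\bar w(k,T)\le(1+\theta^{-1})\sum_{L=0}^{T-1}(\theta pd)^k\prod_{l=0}^{L}\Bigl(1+(1+\theta^{-1})\frac{\beta(l)}{1-\beta(l)}\Bigr).$$

*(b) If $\gamma<1$ and $c\le\frac{1-\gamma}{\gamma}k$, then*
$$\bar w(k,T)\le\frac{T}{1-\gamma}\,e^{c/(1-\gamma)}\rho^k.$$

*(c) If $\gamma<1$, $1-f(l)\le d/(l+2)^2$ for all $l$, and $T\le e^{-1+k(1-\gamma)/\gamma}$, then*
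$$\bar w(k,T)\le\frac{e^{1/(1-\gamma)}}{1-\gamma}\,T^{1+1/(1-\gamma)}\rho^k.$$

Our proof gives each part in a stronger form.

**Theorem 2 (Sharpened Upper Bound on $\bar w$).**

*(a) For every positive $\theta\ge(1-\gamma)/\gamma$,*
$$\bar w(k,T)\le(\theta pd)^k\prod_{l=0}^{T-1}\Bigl(1+(1+\theta^{-1})\frac{\beta(l)^2}{1-\beta(l)^2}\Bigr).\tag{4}$$

*(b) If $\gamma<1$, then $\bar w(k,T)\le e^{c/(1-\gamma)}\rho^k$.*

*(c) If $\gamma<1$ and $1-f(l)\le d/(l+2)^2$ for all $l$, then $\bar w(k,T)\le e^{3/(4(1-\gamma))}\rho^k$.*

Theorem 1 follows by inspection. Since $\beta(l)^2\le\beta(l)$, the right side of (4) is at most the single term $L=T-1$ of the sum in Theorem 1(a). In parts (b) and (c), the bounds of Theorem 1 are those of Theorem 2 multiplied by factors that are at least $1$.

When $\rho<1$, Theorem 2(c) says that even an attacker with unlimited time reaches objective $k$ with exponentially small probability.

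### 4.4 Learning Rates That Give Containment

Because $H_l+D_l+V_l=1$, the factors in Lemma 1 can also be written as

$$\frac{V_l+zD_l}{1-zH_l}=1+\frac{(z-1)\,\alpha(l)}{1-zH_l}.\tag{5}$$

A second choice of $z$ then covers slower learning rates, with no restriction such as $\rho<1$.

**Theorem 3 (Containment Threshold).** *Let $S(T)=\sum_{l=0}^{T-1}(1-f(l))$. Then*

$$\bar w(k,T)\le(1-\gamma/2)^k\,e^{pS(T)/\gamma}.\tag{6}$$

*For fixed $p,\gamma>0$, $h$ and nondecreasing $f$, guarantee (2) holds if and only if $S(T)=O(\log T)$ as $T\to\infty$.*

In particular, for $1-f(l)=\Theta(l^{-a})$ the guarantee holds exactly when $a\ge1$. Delaying the start of learning by $L^*$ samples adds at most $L^*$ to $S(T)$.

## 5 Case Study

For the CodeRed worm, [4, Appendix A.1] takes $p=8.15\times10^{-5}$, $\gamma=0.05$, $1-f(l)=1000/(l+1000)$ and $T=31\cdot24\cdot10188$. By extrapolating numerical data, it estimates that the objective $k=130$ is reached with probability at most $2^{-128}$. Lemma 1 gives a proof of this estimate.

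For these parameters, $S(T)\le1+1000\ln(1+T/1000)<8935$. By (1), we have $\alpha(l)\le0.00163$ and $\sum_{l<T}\alpha(l)<14.6$. Take $z=8$, so that $1-zH_l>0.98$. Then Lemma 1, identity (5) and $1+x\le e^x$ give

$$w(k,T)\le8^{-k}\,e^{7\cdot14.6/0.98}<2^{151-3k}.$$

So the probability is below $2^{-128}$ already at $k=93$.

## 6 Concluding Remarks and Future Directions

The containment theorem of [4] is a Chernoff bound for the attacker's gains at the successive levels. The proof rests on two features of the model: the level never decreases, and the transition probabilities do not depend on the attacker's progress. A defender who can lose samples violates the first, and one who learns more from a larger infection violates the second. Finding the containment threshold in such models is a natural next step.

## A Proofs

### A.1 Independent Levels – Proof of Lemma 1

Put $X=X_0+\dots+X_{T-1}$. The first $T$ moves are all made from levels below $T$, so $w(k,T)\le\Pr[X\ge k]$.

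The pairs $(b,g)$ in (3) list the loop-free paths from $(0,0)$ to $(k-1,L)$. Such a path takes $g_l-1$ horizontal steps at level $l$, and it enters level $l$ diagonally exactly when $b_l=1$. Hence the term of (3) with index $L$ is the probability that the $k$-th progressive move is made from level $L$. Summing over $L<T$ gives $\bar w(k,T)=\Pr[X\ge k]$.

Since $H_l<1$, the loop-free chain almost surely passes through the levels $0,1,2,\dots$ in order. Condition on any history up to its arrival at level $l$. It then takes $n$ horizontal steps followed by a vertical step with probability $H_l^nV_l$, giving $X_l=n$. It takes $n$ horizontal steps followed by a diagonal step with probability $H_l^nD_l$, giving $X_l=n+1$. These probabilities do not depend on the history. So the $X_l$ are independent, and

$$\mathbb E\,z^{X_l}=\sum_{n\ge0}(zH_l)^n(V_l+zD_l)=\frac{V_l+zD_l}{1-zH_l}.$$

By Markov's inequality, $\Pr[X\ge k]\le z^{-k}\,\mathbb E\,z^X=z^{-k}\prod_{l<T}\mathbb E\,z^{X_l}$. ∎

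### A.2 Analyzing the Learning Rate – Proof of Theorems 1 and 2

As noted in Section 4.3, it suffices to prove Theorem 2.

**(a)** We may assume that $\theta pd<1$ and that $\beta(l)<1$ for all $l<T$, since otherwise the right side of (4) is at least $1$. Take $z=1/(\theta pd)$. By (1), $z\alpha(l)\le\beta(l)^2/(\gamma\theta)$. Since $1-\gamma\le\gamma\theta$, we get

$$zH_l\le\beta(l)^2<1,\qquad zD_l\le\beta(l)^2/\theta,\qquad V_l\le1.\tag{7}$$

So Lemma 1 applies, and its $l$-th factor is at most

$$\frac{1+\beta(l)^2/\theta}{1-\beta(l)^2}=1+(1+\theta^{-1})\frac{\beta(l)^2}{1-\beta(l)^2}.$$

This proves (4).

**(b) and (c)** Take $\theta=(1-\gamma)/\gamma$, so that $\theta pd=\rho$ and $1+\theta^{-1}=1/(1-\gamma)$. By (4) and $1+x\le e^x$,

$$\bar w(k,T)\le\rho^k\,e^{\sigma/(1-\gamma)},\qquad\text{where }\ \sigma=\sum_{l=0}^{T-1}\frac{\beta(l)^2}{1-\beta(l)^2}.$$

For (b), the function $\beta/(1-\beta)$ is nonincreasing, so $\sigma\le\sum_{l=0}^{T-1}\frac{\beta(l)}{1-\beta(l)}\le c$.

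For (c), we have $\beta(l)\le1/(l+2)$, so

$$\sigma\le\sum_{l\ge0}\frac{1}{(l+2)^2-1}=\frac12\sum_{l\ge0}\Bigl(\frac1{l+1}-\frac1{l+3}\Bigr)=\frac34 .\qquad∎$$

### A.3 Containment Threshold – Proof of Theorem 3

Take $z=2/(2-\gamma)$. Then $1-zH_l\ge1-(1-\gamma)z=z-1>0$. By (5) and (1), the $l$-th factor in Lemma 1 is at most $1+\alpha(l)\le e^{p(1-f(l))/\gamma}$. This proves (6), which gives (2) whenever $S(T)=O(\log T)$.

Conversely, suppose that (2) holds. Let $N$ be the number of progressive moves among the first $T$ moves. After $t$ moves the level is at most $t$. Since $f$ is nondecreasing, the next move is progressive with probability at least $p(1-f(t))$. Hence $\mathbb E N\ge pS(T)$.

Let $k_0=\lceil\ln(CT^s)/\ln(1/r)\rceil$. By (2), $w(k_0+j,T)\le r^j$ for all $j\ge1$. Therefore

$$pS(T)\le\mathbb E N=\sum_{k\ge1}w(k,T)\le k_0+\frac{r}{1-r}=O(\log T).\qquad∎$$
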